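# Geometric Persistence and Optional Stopping: A Proof by Termwise Integration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schreuder and Ong derive invariants of a probabilistic transition system from a non-negative function $V$ that has finite initial expectation and contracts in expectation by a fixed factor $\alpha<1$ at every step. Their main theorem states that if $P^2\le V$, then the Doob martingale of $P$ has an integrable dominating function and keeps its expectation at every stopping time, finite or not. We prove this theorem in full in a few lines. The increments of the martingale are absolutely summable in expectation, so the stopped martingale can be integrated term by term. No theorem of martingale theory is needed. An appendix shows that their separate theorem on linear systems needs an extra hypothesis, and proves it when the branches of each transition have the same coefficients on the program variables.

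## 1 Introduction

A probabilistic program has many possible runs on one input, so its invariants are usually statements about averages. One looks for an expression whose expected value is unchanged by each step of the computation, that is, a martingale. Such an expression may still have a different expected value when the program halts, because the halting time depends on the random choices. The usual way to exclude this is to verify a precondition of the Optional Stopping Theorem (OST).

Barthe et al. [1] turn a polynomial $P$ in the program variables into a martingale by Doob's decomposition, and then check such a precondition. Schreuder and Ong [9] showed how to choose $P$ so that no assumption on termination is required. Building on Chakarov et al. [3], they search for a sum-of-squares (SOS) polynomial $V$ whose expected value after one step is at most $\alpha V$, where $\alpha<1$. They prove that whenever $P^2\le V$, the martingale of $P$ is dominated by an integrable function and is an invariant at every stopping time.

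This result is the subject of [9, Sec. 5], where it is stated without a number. It justifies their general synthesis algorithm and their tool, and we take it as the main theorem of that paper. Its proof has two stages. Six lemmas produce the dominating function. A version of the OST, resting on the convergence theorem for uniformly integrable martingales, then gives the invariant.

Our contribution is a proof that replaces both stages by a single estimate. The $k$-th increment of the martingale is the next value of $P$ minus its conditional mean. Its expected absolute value is therefore at most twice that of the next value of $P$, and these bounds form a geometric series. The dominating function, the limit on non-terminating runs and the invariance all follow from the convergence of this series. The only tools are the Fubini–Tonelli theorem and the inequality $(\mathbb E|Z|)^2\le\mathbb E(Z^2)$.

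Integrating a stopped sum term by term is a classical device, familiar from proofs of Wald's identity [4, 11, 14]. What we add is the observation that persistence supplies its hypothesis directly.

*Outline.* Sec. 2 fixes the probabilistic notation and Sec. 3 the program model. Sec. 4 contains the theorem and its complete proof. Sec. 5 gives two examples, and Sec. 6 compares the proof with earlier ones. The appendices treat the other two theorems proved in [9], the general OST and the Correspondence Theorem for linear systems. The main proof does not use them.

## 2 Martingales, stopping times, and series

Fix a probability space $(\Omega,\mathcal F,\mathbb P)$ with a filtration $\{\mathcal F_k\}_{k\ge0}$. Relations between random variables are meant almost surely (a.s.).

An adapted integrable sequence $\{M_k\}$ with increments $D_k:=M_{k+1}-M_k$ is a *martingale* if $\mathbb E(1_AD_k)=0$ for all $k$ and all $A\in\mathcal F_k$. It is a *supermartingale* if these expectations are at most $0$.

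A *stopping time* is a map $T:\Omega\to\mathbb N\cup\{\infty\}$ with $\{T>k\}\in\mathcal F_k$ for all $k$. We write $M_T:=\lim_k M_{k\wedge T}$. On the event $\{T=\infty\}$ the existence of this limit has to be proved.

Two preconditions for optional stopping are named in [9].

- **(PDB)** $\mathbb E(T)<\infty$, and there is a constant $C$ with $\mathbb E[\,|D_k|\mid\mathcal F_k]\le C$ for all $k$.
- **(IUD)** There is an integrable $g$ with $|M_k|\le g$ for all $k$.

For series, the Fubini–Tonelli theorem reads as follows. We always have $\mathbb E\sum_k|Z_k|=\sum_k\mathbb E|Z_k|$. If this number is finite, then $\sum_kZ_k$ converges absolutely a.s., its sum is integrable, and

$$
\mathbb E\sum_kZ_k=\sum_k\mathbb E(Z_k).\tag{1}
$$

## 3 Transition systems and pre-expectations

We use the model of [2, 9].

**Definition 1.** A *probabilistic transition system* (PTS) has a finite set $L$ of locations, including an initial location $l_0$ and a final location $l_F$. It has program variables $x\in\mathbb R^n$, a random initial value $X^0$, and a vector $R$ of random samples. All moments of $X^0$ and $R$ are finite.

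There are finitely many transitions. A transition $\tau$ consists of a source $l^{\mathrm s}_\tau$, a destination $l^{\mathrm d}_\tau$, a guard $\phi_\tau$, and finitely many polynomial *branches* $F_{\tau,j}(x,r)$ with probabilities $p_{\tau,j}$. The guard is a Boolean combination of polynomial inequalities in $x$.

At each *configuration* $s=(x,l)$ exactly one transition is *enabled*, meaning that $l=l^{\mathrm s}_\tau$ and $x\models\phi_\tau$. The system draws a fresh sample $r$ of $R$, independently picks $j$ with probability $p_{\tau,j}$, and moves to $(F_{\tau,j}(x,r),l^{\mathrm d}_\tau)$.

Let $\xi_k$ collect the randomness of step $k$, namely the sample and an independent uniform number that selects the branch. The $\xi_k$ are i.i.d. and independent of $X^0$. The configurations $S_k=(X^k,L^k)$ satisfy

$$
S_0=(X^0,l_0),\qquad S_{k+1}=\Phi(S_k,\xi_{k+1}).
$$

The map $\Phi$ is Borel, since it is given by polynomials on finitely many Borel pieces. Hence $\{S_k\}$ is adapted to $\mathcal F_k:=\sigma(X^0,\xi_1,\dots,\xi_k)$. This filtration contains the one in [9], so every stopping time considered there is a stopping time here. One example is the *run-time* $\inf\{k:L^k=l_F\}$.

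**Definition 2.** The *pre-expectation* of a Borel function $h$ on configurations is

$$
\mathrm{pre}\mathbb E(h)(s):=\mathbb E\,h(\Phi(s,\xi_1))=\sum_jp_{\tau,j}\,\mathbb E\,h(F_{\tau,j}(x,R),l^{\mathrm d}_\tau),
$$

whenever the expectation exists. Here $\tau$ is the transition enabled at $s=(x,l)$. For a fixed $\tau$ we denote the last sum by $\mathrm{pre}\mathbb E(h,\tau)(x)$.

Let $A\in\mathcal F_k$. Then $\xi_{k+1}$ is independent of $(1_A,S_k)$, so by Fubini–Tonelli we may integrate over $\xi_{k+1}$ first. This gives

$$
\mathbb E\big(1_A\,h(S_{k+1})\big)=\mathbb E\big(1_A\,\mathrm{pre}\mathbb E(h)(S_k)\big)\tag{2}
$$

if $h\ge0$ or if $h(S_{k+1})$ is integrable. In other words, $\mathrm{pre}\mathbb E(h)(S_k)=\mathbb E[h(S_{k+1})\mid\mathcal F_k]$.

## 4 Geometric persistence and summable increments

### 4.1 The main theorem

Given a function $P$ on configurations, put

$$
D_k:=P(S_{k+1})-\mathrm{pre}\mathbb E(P)(S_k),\qquad M_k:=P(S_0)+\sum_{i<k}D_i .
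$$

By (2), this is the sequence obtained from Doob's decomposition in [9, Eq. (1)]. In [9] the functions $V$ and $P$ below are polynomials at each location, but we only need them to be Borel.

**Theorem 1 (Schreuder and Ong).** *Consider a PTS, Borel functions $V,P:\mathbb R^n\times L\to\mathbb R$, and $\alpha\in[0,1)$ such that*

$$
P^2\le V,\qquad \mathrm{pre}\mathbb E(V)\le\alpha V,\qquad v:=\mathbb E\,V(S_0)<\infty .
$$

*Then the following hold.*

1. *$\{M_k\}$ is a martingale satisfying (IUD), with $\mathbb E(g)\le\sqrt v\,\dfrac{1+\sqrt\alpha}{1-\sqrt\alpha}$.*
2. *For every stopping time $T:\Omega\to\mathbb N\cup\{\infty\}$, the limit $M_T$ exists a.s., is integrable, and satisfies $\mathbb E(M_T)=\mathbb E(M_0)=\mathbb E\,P(S_0)$.*

Note that $\mathrm{pre}\mathbb E(P)$ is defined everywhere, because $|P|\le1+V$.

*Proof.* By (2) with $A=\Omega$ and $h=V$, we have $\mathbb E\,V(S_{k+1})\le\alpha\,\mathbb E\,V(S_k)$. Hence

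$$
\big(\mathbb E|P(S_k)|\big)^2\le\mathbb E\big(P(S_k)^2\big)\le\mathbb E\,V(S_k)\le\alpha^kv .
$$

Since $|\mathrm{pre}\mathbb E(P)|\le\mathrm{pre}\mathbb E(|P|)$, equation (2) with $A=\Omega$ and $h=|P|$ gives

$$
\mathbb E|D_k|\le2\,\mathbb E|P(S_{k+1})|\le2\sqrt v\,\alpha^{(k+1)/2}.\tag{3}
$$

The function $g:=|P(S_0)|+\sum_k|D_k|$ dominates every $|M_k|$, and summing (3) gives the stated bound on $\mathbb E(g)$. By (2) with $h=P$, we have $\mathbb E(1_AD_k)=0$ for all $A\in\mathcal F_k$. This proves part 1.

The variables $M_{k\wedge T}$ are the partial sums of the series

$$
P(S_0)+\sum_{k\ge0}1_{\{T>k\}}D_k .
$$

By (3), formula (1) applies to this series. It therefore converges a.s. to an integrable limit $M_T$ and can be integrated term by term. Each term under the summation sign has expectation $0$, because $\{T>k\}\in\mathcal F_k$. This proves part 2. ∎

### 4.2 Correctness of the SOS formulation

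The synthesis algorithm of [9] searches for a certificate of the following form.

**Corollary 2.** *Suppose that each guard $\phi_\tau$ is a conjunction of polynomial inequalities $u_{\tau,i}\ge0$. Suppose that each $V(-,l)$ is a sum of squares of polynomials, one of which is $P(-,l)$. Suppose also that there are $\varepsilon>0$ and SOS polynomials $q_{\tau,i}$ such that*

$$
(1-\varepsilon)V(-,l^{\mathrm s}_\tau)-\mathrm{pre}\mathbb E(V,\tau)-\sum_iq_{\tau,i}\,u_{\tau,i}
$$

*is SOS for every $\tau$. Then the conclusions of Theorem 1 hold with $\alpha=\max(0,1-\varepsilon)$.*

*Proof.* Clearly $P^2\le V$, and $v<\infty$ because $X^0$ has all moments. Wherever $\tau$ is enabled, each product $q_{\tau,i}u_{\tau,i}$ is non-negative. Hence $\mathrm{pre}\mathbb E(V)\le(1-\varepsilon)V\le\alpha V$. ∎

## 5 Examples

### 5.1 A non-linear system

The system of [9, Sec. 6.2], adapted there from [3], replaces $(x_1,x_2)$ by one of

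$$
\big(x_1+x_1x_2,\ \tfrac13x_1+\tfrac23x_2+x_1x_2\big),\qquad\big(x_1+x_2+\tfrac23x_1x_2,\ 2x_2+\tfrac23x_1x_2\big),
$$

each with probability $\frac12$. The first branch multiplies $P:=x_1-x_2$ by $\frac23$, and the second leaves it unchanged. With $V:=P^2$ we get $\mathrm{pre}\mathbb E(P)=\frac56P$ and $\mathrm{pre}\mathbb E(V)=\frac{13}{18}V$.

Write $P_k:=P(S_k)$. Since $\sum_k\mathbb E|P_k|<\infty$, we have $P_k\to0$ a.s. Theorem 1 thus gives, for every stopping time $T$,

$$
\mathbb E\Big(1_{\{T<\infty\}}P_T+\tfrac16\sum_{k<T}P_k\Big)=\mathbb E(P_0).
$$

This example also shows why (3) has the exponent $(k+1)/2$. The proofs of [9, Lemmas 9 and 10] omit a square root and bound the first moments by a multiple of $\alpha^k$. For $P_0=1$, however, $\mathbb E|P_k|=(\frac56)^k$, and $\frac56>\frac{13}{18}$.

The omission does not affect the truth of Theorem 1. It does affect the further claim in [9, Sec. 6.2] that $Y_k:=(\frac65)^kP_k$ satisfies (IUD). For $P_0=1$, the sequence $\log Y_k$ is a random walk with mean step $\frac12\log\frac{24}{25}<0$. So $Y_k\to0$ a.s. while $\mathbb E(Y_k)=1$, which rules out an integrable dominating function.

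### 5.2 A system without contraction

The hypothesis $\alpha<1$ cannot be relaxed to $\alpha\le1$. Start from $x=1$ and repeat $x:=rx$, where $r$ is a uniform random sign. For $P=x$ and $V=x^2$ we have $\mathrm{pre}\mathbb E(V)=V$ and $\mathrm{pre}\mathbb E(P)=0$. Thus $M_k=\sum_{i\le k}X^i$ is a simple symmetric random walk started at $1$. Its first visit $T$ to $0$ is a.s. finite, and $\mathbb E(M_T)=0\ne\mathbb E(M_0)$.

## 6 Related work and conclusion

The closest work is [9], which contains the only earlier proof of Theorem 1 that we know of. That proof first regroups the martingale as

$$
M_k=P(S_k)+\sum_{i<k}\big(P-\mathrm{pre}\mathbb E(P)\big)(S_i).
$$

It bounds $(P-\mathrm{pre}\mathbb E(P))^2$ pointwise by a system-dependent multiple of $V$, expanding squares over branches and transitions (Lemmas 5–7). It then proves the decay of $\mathbb E\,V(S_k)$ (Lemma 8) and sums two series (Lemmas 9 and 10). Only the resulting domination is passed to the OST, so convergence has to be recovered through uniform integrability.

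We keep from that proof the decay of $\mathbb E\,V(S_k)$, the passage from second to first moments, and the idea of dominating by a series. We do not regroup. Leaving $P(S_{k+1})$ next to its own conditional mean makes the pointwise bound unnecessary. It also keeps every term centred, so the series that dominates the martingale also proves the invariance.

A probabilist might instead use the textbook $L^2$ theory [13, Chs. 12 and 14]. The increments are orthogonal and $\mathbb E(D_k^2)\le\mathbb E\,V(S_{k+1})$, so $\sup_k\mathbb E(M_k^2)\le v/(1-\alpha)$. That route is also quick to write down, but it imports Doob's maximal inequality and a martingale convergence theorem. All three arguments use the decay of $\mathbb E\,V(S_k)$. The table lists what else they need.

| Step | Proof in [9] | $L^2$ theory | Sec. 4 |
|---|---|---|---|
| Bounding the terms | three pointwise lemmas, then Hölder | conditional variance and orthogonality | triangle inequality and Cauchy–Schwarz |
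| Dominating function | two series | Doob's maximal inequality | one series |
| Limit on $\{T=\infty\}$ | convergence of uniformly integrable martingales [7, Thm. 11.7] | convergence of $L^2$-bounded martingales | the same series |
| $\mathbb E(M_T)=\mathbb E(M_0)$ | stopped-process theorem and $L^1$ convergence | stopped-process theorem and dominated convergence | the same series |

Schreuder, Winkler, Kovács and Ong [10] recently applied domination of the stopped martingale to linear loops whose samples have unbounded support, under moment bounds on the run-time. Their proof of optional stopping again goes through uniform integrability and [7, Thm. 11.7]. Hark et al. [6] and Wang et al. [12] also base their treatments of optional stopping for programs on uniform integrability.

The ingredients of our argument are old. Termwise integration against $1_{\{T>k\}}$ is the standard proof of Wald's identity [11, 14]. See Doob [5] and Chow, Robbins and Teicher [4] for stopped martingale sums. Controlling sums along a Markov chain by a drift inequality is standard in Foster–Lyapunov theory, as in Meyn and Tweedie [8]. The SOS search for functions that contract in expectation comes from Chakarov et al. [3].

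### Conclusion

Under geometric persistence, the Doob martingale of $P$ is an absolutely summable series of centred terms. Stopping deletes some of the terms by a rule that depends only on the past, so each term stays centred. Both conclusions of Schreuder and Ong's theorem follow from this.

## Appendix A. Supplementary material on optional stopping

Theorem 1 does not need the general OST of [9, Thm. 2]. For completeness we prove that theorem too, without uniform integrability. The arguments are classical, and the last part is Doob's upcrossing argument [5], [13, Ch. 11].

**Proposition 3.** *Let $\{M_k\}$ be a supermartingale and $T$ a stopping time, and assume (PDB) or (IUD). Then $M_T$ exists a.s., is integrable, and satisfies $\mathbb E(M_T)\le\mathbb E(M_0)$. Equality holds for martingales.*

*Proof.* It suffices to treat supermartingales, since for a martingale the result applies to both $M$ and $-M$.

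Under (PDB),

$$
\sum_k\mathbb E\big(1_{\{T>k\}}|D_k|\big)\le C\sum_k\mathbb P(T>k)=C\,\mathbb E(T)<\infty .
$$

So (1) applies to $M_T=M_0+\sum_k1_{\{T>k\}}D_k$, and every term of the sum has non-positive expectation.

Under (IUD), the finite partial sums of the same series give $\mathbb E(M_{k\wedge T})\le\mathbb E(M_0)$, and $|M_{k\wedge T}|\le g$. Dominated convergence finishes the proof once $M_{k\wedge T}$ is known to converge a.s. This is automatic on $\{T<\infty\}$. To cover $\{T=\infty\}$ we show that $M_k$ converges a.s.

Fix rationals $a<b$. Set $H_{-1}=0$, and let $H_k$ be $1$ if $M_k<a$, be $0$ if $M_k>b$, and be $H_{k-1}$ otherwise. Let $U_m$ count the switches of $H$ from $1$ to $0$ up to time $m$. In $\sum_{k<m}H_kD_k$, each completed run of ones contributes more than $b-a$. There is at most one unfinished run, and it contributes at least $-2g$. As $\{H_k=1\}\in\mathcal F_k$,

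$$
(b-a)\,\mathbb E(U_m)-2\,\mathbb E(g)\le\sum_{k<m}\mathbb E(H_kD_k)\le0 .
$$

By monotone convergence, $\sup_mU_m<\infty$ a.s. So the event $\liminf M_k<a<b<\limsup M_k$ is null. Taking the union over all rational pairs shows that $M_k$ converges a.s., and the limit is finite because $|M_k|\le g$. ∎

## Appendix B. Supplementary material on linear programs

Consider a PTS whose branches are affine,

$$
F_{\tau,j}(x,r)=A_{\tau,j}x+B_{\tau,j}r+c_{\tau,j},
$$

and whose run-time $T$ has finite expectation. Its determinised updates are $f^{\mathsf{det}}_\tau(x):=\sum_jp_{\tau,j}F_{\tau,j}(x,\mathbb E R)$. Let $h(x,l,k)$ be affine in $(x,k)$ for each $l$. With $\tau$ the transition enabled at $(x,l)$, put

$$
\delta(x,l,k):=h\big(f^{\mathsf{det}}_\tau(x),l^{\mathrm d}_\tau,k+1\big)-h(x,l,k).
$$

Assume that $-K\le\delta\le0$ for some constant $K$. The Correspondence Theorem [9, Thm. 3] asserts that $M_k:=h(S_k,k)$ is then a supermartingale satisfying (PDB), and a martingale if $\delta=0$. In this generality the assertion about (PDB) is false.

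**Counterexample.** Start at $l_0$ with $x=1$. While $x>0$, stay at $l_0$ and set $x:=2x$ or $x:=0$, each with probability $\frac12$. When $x\le0$, move to $l_F$ and remain there, leaving $x$ unchanged. Then $\mathbb E(T)=3$. Every determinised update is the identity, so $h=x$ has $\delta=0$. Yet $\mathbb E(M_T)=0\ne1=\mathbb E(M_0)$, so (PDB) fails by Proposition 3.

The faulty step is in the proof of [9, Lemma 4(ii)], which equates an average of absolute values over the branches with the absolute value of the average. One extra hypothesis repairs the statement.

**Proposition 4.** *In the setting above, suppose in addition that for each $\tau$ the matrix $A_{\tau,j}$ does not depend on $j$. Then $\{M_k\}$ is a supermartingale satisfying (PDB), and it is a martingale if $\delta=0$.*

*Proof.* Work on the event that $\tau$ is enabled at $S_k$, which lies in $\mathcal F_k$. In the difference $X^{k+1}-f^{\mathsf{det}}_\tau(X^k)$ the terms in $X^k$ cancel. The difference therefore equals $N_\tau(\xi_{k+1})$, an integrable vector of mean zero that depends only on $\tau$ and $\xi_{k+1}$.

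Let $w_\tau$ be the vector of coefficients of $x$ in $h(x,l^{\mathrm d}_\tau,k)$. Then

$$
M_{k+1}-M_k=\delta(S_k,k)+w_\tau\cdot N_\tau(\xi_{k+1}).
$$

Since $\xi_{k+1}$ is independent of $\mathcal F_k$, this increment has conditional mean $\delta(S_k,k)\le0$. Its conditional absolute mean is at most $K+\max_\tau\mathbb E|w_\tau\cdot N_\tau(\xi_1)|$. Finally, $M_0$ is integrable, and hence so is every $M_k$. ∎
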